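# RELAXATION ON DEGENERATE SURFACES IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a deterministic monotone algorithm that uses only values and gradients. Consider a C¹ functional on a separable Hilbert space that is bounded below, has precompact minimizing sequences, and is C² near its minimizers with Fredholm Hessians there. From any starting point the algorithm converges in norm to a global minimizer. If the functional is also analytic near the limit, or is C^{m+1} there with growth of order m, the values converge at least geometrically, even when the minimizer is degenerate and non-isolated. The asymptotic ratio is bounded in terms of the essential spectrum of the Hessian, its nullity and m. Neither the Fredholm condition nor the growth condition can simply be omitted. Only evaluations are counted, and arithmetic is exact.

**1.** This note extends Glazman's theorem on universal relaxation [1]. That theorem concerns the class S of coercive C³ functions on $\mathbb R^p$ with finitely many stationary points, at none of which the Hessian is both singular and semidefinite. One algorithm, using second derivatives, leads from any point to a local minimum of any $\Phi\in S$ at a geometric rate.

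Let $H$ be a real separable Hilbert space of finite or infinite dimension. We replace S by the class $\mathcal K$ of functionals $\Phi\in C^1(H)$ with two properties.

1°. $\Phi_*=\inf\Phi$ is finite, and every minimizing sequence has a convergent subsequence. Thus the set $M$ of global minimizers is nonempty and compact.

2°. $\Phi$ is C² near each $x\in M$, and $\nabla^2\Phi(x)$ is Fredholm, that is, $0\notin\sigma_{\rm ess}(\nabla^2\Phi(x))$.

Here $\sigma_{\rm ess}$ is the spectrum with the isolated eigenvalues of finite multiplicity removed. Nothing is assumed about the other stationary points. In $\mathbb R^p$ the class $\mathcal K$ contains every coercive C² function.

Let $k\ge0$ and $m\ge2$ be integers. A point $x_*\in M$ has *type* $(k,m)$ if $\dim\ker\nabla^2\Phi(x_*)=k$, $\Phi$ is $C^{m+1}$ near $x_*$, and for some $c>0$

$$\Phi(y)-\Phi_*\ge c\,\operatorname{dist}(y,M)^m\quad\text{near }x_*.\tag{1}$$

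For $\Phi\in S$ all global minimizers have type $(0,2)$. If $\Phi\in\mathcal K$ is analytic, each has some type (Sec. 8).

An example is the energy

$$\Phi(u)=\int_\Omega\big(\tfrac12a(\xi)|\nabla u|^2+F(u)\big)\,d\xi\quad\text{on }H_0^1(\Omega).\tag{2}$$

Here $\Omega\subset\mathbb R^3$ is a bounded domain, $a$ is measurable with $0<\alpha\le a\le\beta$, and $F$ is a quartic polynomial with positive leading coefficient.

Our algorithm converges to a global minimizer for every $\Phi\in\mathcal K$. When the limit has a type, the values converge at least geometrically in the number of evaluations. The algorithm is given neither the type nor any constant of $\Phi$.

**2.** Most later work on saddle points either aims at second-order stationarity, as does cubic regularization [2], or retains nondegeneracy. The recent randomized method [3] reaches a local minimizer at a cost logarithmic in the accuracy, for uniformly Morse functions on $\mathbb R^p$. The covering step of [4] needs no nondegeneracy, but its conclusion concerns subsequential limits in $\mathbb R^p$ and carries no rate.

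Descent sequences can fail to converge even for smooth convex functions [5]. Convergence is usually derived from a Łojasiewicz inequality [6], which Simon extended to infinite dimensions [7]. When the growth is slower than quadratic, the resulting rates for gradient-type methods are only powers of the number of steps [8].

Two results come closest to our rate. Davis, Drusvyatskiy and Jiang [9] obtain local, nearly linear convergence of a gradient method under fourth-order growth. The version for convex functions in [10] takes $O(\log^2(1/\varepsilon))$ evaluations, independently of the dimension. Gebken and Ulbrich [11] obtain local superlinear convergence in $\mathbb R^p$, even for certain nonsmooth functions, from higher derivatives and a known bound on the order of growth. We know of no earlier first-order method with a geometric rate in infinite dimensions for every finite order of growth.

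**3.** A *call* returns $\Phi(y)$ and $\nabla\Phi(y)$ at one point $y$. Linear combinations, inner products and finite-dimensional computations, including minimization of a polynomial over a ball, are exact and are not counted. We write $x(n)$ for the current approximation after $n$ calls. As in [1], the rates are asymptotic. The initial period, during which a search finds the neighbourhood of $M$, can be extremely long, and no practical efficiency is claimed.

For a compact set $E\subset(0,\infty)$ put

$$\Delta_n(E)=\min_{\deg q\le n,\ q(0)=1}\ \max_E|q|,\qquad \rho(E)=\inf_{n\ge1}\Delta_n(E)^{1/n},\qquad\rho(\varnothing)=0.$$

This is the classical convergence factor of polynomial iterations [12]. Chebyshev polynomials give $\rho([\alpha,\beta])=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ with $\kappa=\beta/\alpha$. In particular $\rho(E)<1$ always.

Several ingredients are borrowed.

- Fixed controlling sequences and tests for relaxation come from [1], and dense trial points appear in [4].
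- Descending to the floor of a ravine and then moving along it is the idea of Gelfand and Tsetlin [13]. We use it in the form of the Lyapunov–Schmidt reduction, as in [7].
- Models whose degree matches the order of growth, on superlinearly shrinking balls, are used in [11].
- The inner cycle is a finite-difference Newton–Krylov step. Its coefficients are bounded in the spirit of [14]. That isolated eigenvalues do not affect asymptotic Krylov rates is classical [12].
- The selection by balls imitates the proof of the low basis theorem of Jockusch and Soare. The sharing of time between types imitates Levin's universal search.

**4.** Fix an orthonormal basis $e_1,e_2,\dots$ of $H$. Let $\Pi_N$ be the orthogonal projection onto $H_N=\operatorname{span}(e_1,\dots,e_N)$, where $H_N=H$ if $N\ge\dim H$. Let $B_1,B_2,\dots$ list the closed balls with positive rational radii whose centres are finite rational combinations of the $e_i$. Fix $\theta\in[0,1)$ and put $b_{km}=(k+2)^{-2}m^{-2}$. Ties below are broken by any fixed rule.

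The algorithm $\mathfrak R_\theta$ starts from an arbitrary $x_1$. Stage $j=1,2,\dots$ produces $x_{j+1}$ as follows.

1) *Search.* Put $\ell=\lfloor j^{1/3}\rfloor$ and $\tau_j=2^{-\ell}$. For each $N\le\ell$, take every point of $H_N$ with coordinates in $4^{-\ell}\mathbb Z\cap[-N,N]$ and apply to it $\ell^2$ times the map
$$y\mapsto y-N^{-1}(I-\Pi_N)\nabla\Phi(y).$$
Let $Y_j$ consist of those end points whose value exceeds the least value among all end points by at most $\tau_j$.

2) *Selection.* Start with $Y_j$ and examine $B_1,\dots,B_j$ in turn. If some remaining point is within $\tau_j$ of $B_i$, say that $B_i$ is *used* and discard the points that are not within $\tau_j$ of it. Let $z_j$ be a point remaining at the end.

3) *Flat directions.* Form the operator on $H_j$ whose matrix is the symmetric part of
$$\big(2^j\langle\nabla\Phi(x_j+2^{-j}e_i)-\nabla\Phi(x_j),e_{i'}\rangle\big)_{i,i'}.$$
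Let $f_1,f_2,\dots$ be orthonormal eigenvectors, in order of increasing eigenvalue.

4) *Special processes.* For all $0\le k\le\dim H_j$ and $2\le m\le j+1$, run the process $(k,m)$ described below from $x_j$, allowing it $\lfloor b_{km}2^j\rfloor$ calls. Let $y_{km}$ be its point after the last completed step, or $x_j$ if no step is completed. If $\|y_{km}-x_j\|>j^{-2}$, replace $y_{km}$ by $x_j$.

5) *Relaxation.* Let $\bar y$ be the point $y_{km}$ that minimizes $\Phi(y_{km})+\theta^{\,b_{km}2^j}$. Put $x_{j+1}=z_j$ if $\Phi(z_j)<\Phi(\bar y)-\tau_j$, and $x_{j+1}=\bar y$ otherwise.

It remains to describe the process $(k,m)$. Let $U=\operatorname{span}(f_1,\dots,f_k)$, let $P$ be the orthogonal projection onto $U^\perp$, and put $t=2^{-j^3}$. A *cycle* from a point $y$ uses $j+1$ calls to compute

$$v_0=P\nabla\Phi(y),\qquad v_{i+1}=t^{-1}P\big(\nabla\Phi(y+tv_i)-\nabla\Phi(y)\big),\quad 0\le i<j.$$

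It then minimizes $\|v_0+\sum_{i<j}c_iv_{i+1}\|$ subject to $|c_i|\le2^{j^2}$, and passes to $y^+=y+\sum_{i<j}c_iv_i$. Let $\Psi(y,\varepsilon)$ be the first of the points $y,y^+,y^{++},\dots$ at which $\|P\nabla\Phi\|\le\varepsilon$.

The process begins with $y=x_j$ and $r=(j+1)^{-3}$, and repeats the following *step*.

a) Take the $D=\binom{k+m}{m}$ nodes $u=\frac rm\sum_{i\le k}n_if_i$, where the $n_i\ge0$ are integers with $\sum n_i\le m$. Find the unique polynomial $T$ on $U$ of degree at most $m$ with $T(u)=\Phi(\Psi(y+u,r^m))$ at the nodes.

b) Let $\hat u$ minimize $T$ on $\{u\in U:\|u\|\le r\}$, and put $y'=\Psi(y+\hat u,r^m)$.

c) Replace $y$ by $y'$ if
$$\Phi(y')\le\Phi(y)-\|y'-y\|^{m+1}.\tag{3}$$
In either case replace $r$ by $r^{1+1/(2m)}$.

**Theorem 1.** *For every $\Phi\in\mathcal K$ and every initial approximation, the values $\Phi(x(n))$ produced by $\mathfrak R_\theta$ do not increase, and $x(n)$ converges in norm to a point $x_*\in M$.*

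**Theorem 2.** *Suppose in addition that $x_*$ has type $(k,m)$. Put*

$$\rho=\rho\big(\sigma_{\rm ess}(\nabla^2\Phi(x_*))\big),\qquad \nu=4(2m+1)m^2(k+2)^2\Big[\tbinom{k+m}{m}+1\Big].$$

*Then*

$$\limsup_{n\to\infty}\big(\Phi(x(n))-\Phi_*\big)^{1/n}\le\max(\rho,\theta)^{1/\nu}<1.\tag{4}$$

*If $\theta>0$, or if $x_*$ is isolated in $M$, then also $\limsup\|x(n)-x_*\|^{1/n}<1$. The point $x_*$ has a type whenever $\Phi$ is analytic near it.*

The bound (4) does not involve the constant in (1) or the nonzero isolated eigenvalues of finite multiplicity, however small. If $\theta\le e^{-2}$ and the essential spectrum lies in $[\alpha,\kappa\alpha]$, then $\nu\sqrt\kappa\log(1/\varepsilon)$ calls give $\Phi-\Phi_*\le\varepsilon$ for all sufficiently small $\varepsilon$. This applies to (2) with $\kappa=\beta/\alpha$.

If $\theta=\rho=0$, the values converge faster than any geometric progression. One has $\rho=0$ for (2) with constant $a$, and in every finite-dimensional space. In particular Theorem 2 covers the class S, and also the squared modulus of any nonconstant complex polynomial, with multiple roots allowed.

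**5.** The next theorem sets limits to further improvement. In it, an *algorithm* is any deterministic rule that chooses $x(n)$ and the point of call $n+1$ from the first $n$ answers.

**Theorem 3.** *The following hold for every algorithm.*

*(a) Let $\dim H=\infty$, and let $E\subset(0,\infty)$ be nonempty and compact. There is a quadratic $\Phi\in\mathcal K$, whose Hessian has spectrum in $E$, such that $\liminf(\Phi(x(n))-\Phi_*)^{1/n}\ge\rho(E)^2$.*

*(b) Let $\dim H=\infty$. There is a $C^\infty$ functional satisfying 1° for which $x(n)$ does not converge to a point of $M$.*

*(c) Let $H=\mathbb R$. There is a coercive $C^\infty$ function with $\Phi(x(n))-\Phi_*\ge e^{-\sqrt n}$ for infinitely many $n$.*

Part (a) is a form of the classical bound of Nemirovski and Yudin [15], included for comparison. It shows that for $\theta=0$ the exponent in (4) is optimal up to the factor $2\nu$. We do not claim that $\nu$ itself is optimal. Part (b) shows that smoothness cannot replace the Fredholm condition in Theorem 1. Part (c) shows that it cannot replace (1) in Theorem 2.

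**6.** We prove Theorem 1. Throughout, $C$ denotes constants independent of $j$.

**Lemma 1.** *For large $j$, every point of $M$ is within $\tau_j$ of $Y_j$, and $\Phi\le\Phi_*+2\tau_j$ on $Y_j$.*

*Proof.* For $x\in M$, property 2° gives $\nabla^2\Phi(x)\ge\mu_x(I-Q_x)$, where $\mu_x>0$ and $Q_x$ is the projection onto the kernel. Since $Q_x$ has finite rank, $\|Q_x(I-\Pi_N)\|\to0$ as $N\to\infty$.

By continuity of the Hessian and compactness of $M$, there are $\delta,\mu\in(0,1)$ such that, for all large $N$,

$$\|\nabla^2\Phi(y)\|\le N,\qquad\langle\nabla^2\Phi(y)w,w\rangle\ge\mu\|w\|^2\qquad(\operatorname{dist}(y,M)<\delta,\ w\perp H_N).$$

Fix such an $N$ for which also $\|x\|\le N$ and $\|(I-\Pi_N)x\|\le\delta/4$ on $M$. Let $\ell\ge N$.

Given $x\in M$, take a grid point $y_0\in H_N$ within $\eta=\sqrt N\,4^{-\ell}$ of $\Pi_Nx$. Let $y_i$ be its iterates, and put $\varepsilon_i=\|(I-\Pi_N)(y_i-x)\|$. Note that $\Pi_Ny_i=y_0$.

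While $\|y_i-x\|<\delta$, we have $\nabla\Phi(y_i)=\bar A(y_i-x)$, where $\bar A$ is the mean of the Hessian over the segment from $x$ to $y_i$. Therefore $\varepsilon_{i+1}\le(1-\mu/N)\varepsilon_i+\eta$, and

$$\varepsilon_i\le(1-\mu/N)^i\,\delta/4+N\eta/\mu.$$

For large $\ell$ the iterates thus stay within $\delta$ of $x$. The end point is within $C4^{-\ell}$ of $x$, and its value is at most $\Phi_*+C16^{-\ell}$, uniformly in $x\in M$. Both errors are eventually below $\tau_j$, so the end point belongs to $Y_j$. Both assertions follow. ∎

**Lemma 2.** *The sequence $z_j$ converges to a point of $M$.*

*Proof.* Put $M_0=M$. Call $i$ *active* if $M_{i-1}\cap B_i\ne\varnothing$, and in that case put $M_i=M_{i-1}\cap B_i$. Otherwise put $M_i=M_{i-1}$.

These nested compact sets have a common point $z$. They have no other common point $z'$, because a ball containing $z$ but not $z'$ has an active index.

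We claim that for each $i$ and all large $j$, the ball $B_i$ is used exactly when $i$ is active. Assume this for smaller indices. For large $j$, the points remaining before test $i$ are then the points of $Y_j$ within $\tau_j$ of all earlier active balls.

If $i$ is active, Lemma 1 gives a point of $Y_j$ within $\tau_j$ of $z$. This point remains, so $B_i$ is used.

Conversely, suppose $B_i$ is used for infinitely many $j$. For each such $j$ choose a point remaining after test $i$. By Lemma 1 these points form a minimizing sequence. By 1° it has a cluster point, which lies in $M_{i-1}\cap B_i$. So $i$ is active, and the claim is proved.

The sequence $z_j$ is minimizing, hence precompact. By the claim, its cluster points lie in every $M_i$. Thus $z_j\to z$. ∎

By (3) and item 5), the values $\Phi(x_j)$ do not increase. By Lemma 1, for large $j$,

$$\Phi(x_{j+1})\le\Phi(z_j)+\tau_j\le\Phi_*+3\tau_j.\tag{5}$$

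At every stage either $z_j$ is adopted or $\|x_{j+1}-x_j\|\le j^{-2}$. If there are finitely many adoptions, $x_j$ is a Cauchy sequence.

Otherwise let $i(j)\le j$ be the last stage with an adoption. Then $i(j)\to\infty$ and $\|x_{j+1}-z_{i(j)}\|\le\sum_{l>i(j)}l^{-2}$, so $x_j$ converges by Lemma 2.

In both cases (5) places the limit in $M$. Theorem 1 is proved.

**7.** We turn to Theorem 2. Put $A=\nabla^2\Phi(x_*)$, and let $P_*$ be the projection onto $(\ker A)^\perp$. Fix numbers with

$$\max(\rho,\theta)<\sigma_0<\sigma_1<\sigma<1.$$

We study the process whose indices $(k,m)$ are the type of $x_*$. Its subspace $U$ and projection $P$ depend on $j$. Let $A_y$ be the restriction of $P\nabla^2\Phi(y)P$ to $U^\perp$.

**Lemma 3.** *There exist an open ball $V$ of radius $\delta$ about $x_*$, a number $\mu>0$, an integer $s\ge1$ and a polynomial $q_0$ with $\deg q_0\le s$, $q_0(0)=1$, having the following properties. On $V$, inequality (1) holds and the derivatives of $\Phi$ up to order $m+1$ are bounded. For all large $j$ and all $y\in V$,*

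$$A_y\ge\mu I,\qquad\|q_0(A_y)\|\le\sigma_1^s.\tag{6}$$

*Proof.* We first show that $\|P-P_*\|\to0$. This is trivial for $k=0$, so let $k\ge1$.

Since $\Phi$ is C³ near $x_*$ and $x_j\to x_*$, the operator in item 3) differs in norm from $\Pi_jA|_{H_j}$ by $O(j2^{-j})+o(1)=o(1)$. For large $j$ the space $\Pi_j\ker A$ has dimension $k$, and $\langle Au,u\rangle=o(1)$ uniformly on its unit sphere. By the min–max principle, the $k$ lowest eigenvalues in item 3) are at most $o(1)$.

Hence $\langle Au,u\rangle=o(1)$ uniformly on the unit sphere of $U$. By 2°, $A\ge3\mu P_*$ for some $\mu>0$, so $\|P_*u\|=o(1)$ there. As $\dim U=\dim\ker A<\infty$, it follows that $\|P-P_*\|\to0$. This gives the first inequality in (6) for small $\delta$ and large $j$.

Next choose $n\ge1$ and $q$ with $\deg q\le n$, $q(0)=1$ and $|q|<\sigma_0^n$ on $\sigma_{\rm ess}(A)$. The points of $\sigma(A)\setminus\{0\}$ where $|q|\ge\sigma_0^n$ form a compact set disjoint from $\sigma_{\rm ess}(A)$. It is therefore finite, say $\{\lambda_1,\dots,\lambda_d\}$. Put

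$$q_0(\lambda)=q(\lambda)^l\prod_{i\le d}(1-\lambda/\lambda_i),\qquad s=nl+d.$$

For large $l$ we have $\|q_0(A)P_*\|\le C\sigma_0^{nl}<\sigma_1^s$, with $C$ independent of $l$. Fix such an $l$. The operator $q_0(P\nabla^2\Phi(y)P)P$ depends norm-continuously on $(P,y)$, which gives the second inequality. The remaining assertions hold after decreasing $\delta$. ∎

**Lemma 4.** *Let $j$ be large, $\|y-x_*\|\le\delta/4$ and $h=\|P\nabla\Phi(y)\|\le1/j$. The successive cycles from $y$ stay within $Ch$ of $y$. They converge to the unique point $W(y)$ of $(y+U^\perp)\cap V$ at which $P\nabla\Phi=0$. For $0<\varepsilon<1$, computing $\Psi(y,\varepsilon)$ takes at most*

$$Cj^2+\frac{\log(1/\varepsilon)}{\log(1/\sigma)}\tag{7}$$

*calls, and $0\le\Phi(\Psi(y,\varepsilon))-\Phi(W(y))\le\varepsilon^2/(2\mu)$.*

*Proof.* Consider one cycle, assuming only that $\|y-x_*\|\le\delta/2$ and $h\le1/j$. Let $L\ge1$ bound the Hessian on $V$. Since $tL^j\to0$, induction gives $\|v_i\|\le L^ih$ and $y+tv_i\in V$. By Taylor's formula, $\|v_{i+1}-A_yv_i\|\le CtL^{2j}h^2$. Hence

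$$\|v_i-A_y^iv_0\|\le CjtL^{3j}h^2\qquad(i\le j).$$

For any coefficients with $|c_i|\le2^{j^2}$, both vectors

$$v_0+\sum c_iv_{i+1}\qquad\text{and}\qquad v_0+A_y\sum c_iv_i$$

therefore differ from $v_0+\sum c_iA_y^{i+1}v_0$ by at most $Cj^22^{j^2}tL^{3j+1}h^2\le h^2$.

The polynomial $q_0^{\lfloor j/s\rfloor}$ has the form $1+\sum_{i<j}c_i\lambda^{i+1}$ with $|c_i|\le C^j\le2^{j^2}$. Comparing with these coefficients and using (6), we find that $w=y^+-y\in U^\perp$ satisfies

$$\|v_0+A_yw\|\le\sigma_1^{j-s}h+3h^2.$$

Since $A_y\ge\mu I$, this implies $\|w\|\le Ch$. Taylor's formula now yields

$$\|P\nabla\Phi(y^+)\|\le(\sigma_1^{j-s}+Ch)\,h.\tag{8}$$

For large $j$, each cycle thus at least halves the residual $\|P\nabla\Phi\|$. If the first point is within $\delta/4$ of $x_*$, the total displacement is at most $Ch\le\delta/4$. So the estimates apply to all successive cycles, and these converge to a zero of $P\nabla\Phi$.

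By (6), $\Phi$ is $\mu$-strongly convex on $(y+U^\perp)\cap V$. This gives the uniqueness of $W(y)$ and the inequality for the values.

After $O(j)$ cycles the residual is at most $\sigma_1^j$. By (8), each later cycle multiplies it by at most $C\sigma_1^j\le\sigma^{j+1}$, at a cost of $j+1$ calls. This proves (7). ∎

**Lemma 5.** *Let $j$ be large, $0<r\le(j+1)^{-3}$, $\|y-x_*\|\le\delta/8$ and $\operatorname{dist}(y,M)\le r$. A step from $y$ with radius $r$ takes at most*

$$(D+1)\Big(Cj^2+m\,\frac{\log(1/r)}{\log(1/\sigma)}\Big)$$

*calls. Its resulting point $\tilde y$ satisfies*

$$\|\tilde y-y\|\le Cr,\qquad\Phi(\tilde y)\le\Phi_*+Cr^{m+1},\qquad\operatorname{dist}(\tilde y,M)\le r^{1+1/(2m)}.$$

*The constants, and the threshold for $j$, do not depend on $y$ or $r$.*

*Proof.* Choose $x'\in M$ with $\|y-x'\|\le r$. For $u\in U$ with $\|u\|\le r$ we have $\|\nabla\Phi(y+u)\|\le2Lr\le1/j$. So Lemma 4 applies at $y+u$. It gives the bound on calls, and also $\|y'-y\|\le Cr$.

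Put $g(u)=\Phi(W(y+u))$. By the implicit function theorem, $u\mapsto W(y+u)$ is $C^m$. Differentiating the identity $P\nabla\Phi(W(y+u))=0$ and using (6), we bound its derivatives up to order $m$ independently of $j$ and $y$. Moreover,

$$\nabla g(u)=(I-P)\nabla\Phi(W(y+u)).$$

Thus $g$ is $C^{m+1}$, with uniformly bounded derivatives.

On the ball $\|u\|\le r$, the function $g$ differs from its Taylor polynomial of degree $m$ by at most $Cr^{m+1}$. The interpolated data differ from the values of $g$ by at most $r^{2m}/(2\mu)$. Interpolation reproduces polynomials of degree at most $m$, and by scaling its Lebesgue constant on the ball depends only on $k$ and $m$. Hence $|T-g|\le Cr^{m+1}$ on the ball.

The point $u'=(I-P)(x'-y)$ lies in this ball. By uniqueness, $W(y+u')=x'$, so $g(u')=\Phi_*$. Since $T(\hat u)\le T(u')$, we obtain

$$\Phi(y')\le g(\hat u)+Cr^{2m}\le\Phi_*+Cr^{m+1}.$$

If (3) fails, then $\Phi(y)<\Phi(y')+\|y'-y\|^{m+1}\le\Phi_*+Cr^{m+1}$. So the bound on $\Phi(\tilde y)$ holds in both cases. Finally, (1) gives $\operatorname{dist}(\tilde y,M)\le Cr^{1+1/m}\le r^{1+1/(2m)}$ for large $j$. ∎

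We now follow the whole process at a late stage $j$. Let $r_0,r_1,\dots$ be its radii. By (1) and (5),

$$\operatorname{dist}(x_j,M)\le C\tau_{j-1}^{1/m}\le(j+1)^{-3}=r_0.$$

Also $r_{i+1}\le r_i/2$. By induction, Lemma 5 applies to every step, and the total displacement is at most $C\sum r_i\le j^{-2}$. Thus the output is not replaced in item 4).

Put $l_i=\log(1/r_i)=(1+\frac1{2m})^il_0$, and define

$$\gamma=\frac{b_{km}}{2(2m+1)(D+1)}=\frac2\nu,\qquad\Lambda=\frac{\gamma\,2^j\log(1/\sigma)}{m}.$$

Let $i_*$ be the last index with $l_{i_*}\le\Lambda$. Then $i_*=O(j)$ and $\sum_{i\le i_*}l_i\le(2m+1)\Lambda$. By Lemma 5, steps $0,\dots,i_*$ take at most $O(j^3)+\frac12b_{km}2^j$ calls, so they are completed.

We have $l_{i_*}>\frac{2m}{2m+1}\Lambda$ and $\frac{2m(m+1)}{2m+1}>m$. Later steps do not increase $\Phi$. Hence, for large $j$,

$$\Phi(y_{km})-\Phi_*\le Ce^{-(m+1)l_{i_*}}\le e^{-m\Lambda}=\sigma^{\gamma2^j}.$$

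Let $(k',m')$ be the pair chosen in item 5). As $\theta<\sigma$ and $b_{km}\ge\gamma$,

$$\Phi(\bar y)-\Phi_*+\theta^{\,b_{k'm'}2^j}\le2\sigma^{\gamma2^j}.\tag{9}$$

The right side is eventually less than $\tau_j$. From then on $z_j$ is never adopted, and $\Phi(x_{j+1})-\Phi_*\le2\sigma^{\gamma2^j}$.

It remains to count calls. Item 1) takes $\exp O(j^{2/3})$ calls, and item 3) takes at most $j+1$. Since $\sum b_{km}=(\pi^2/6-1)^2<\frac12$, a late stage $j$ takes at most $2^{j-1}$ calls. So $x(n)=x_{j+1}$ implies $n\le C+2^{j+1}$, and

$$\Phi(x(n))-\Phi_*\le2\sigma^{(n-C)/\nu}$$

for large $n$. Letting $\sigma$ decrease to $\max(\rho,\theta)$ proves (4).

If $x_*$ is isolated in $M$, the assertion about $\|x(n)-x_*\|$ follows from (1) and (4).

Now let $\theta>0$. By (9), the numbers $b_{k'm'}$ are bounded away from zero for large $j$. Hence $m'\le\bar m$ for some fixed $\bar m$. The chosen process makes at most $2^j$ moves, each satisfying (3). Therefore, for large $j$,

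$$\|x_{j+1}-x_j\|\le2^j\big(\Phi(x_j)-\Phi_*\big)^{1/(\bar m+1)}\le2^j\big(2\sigma^{\gamma2^{j-1}}\big)^{1/(\bar m+1)}.$$

Summing gives $\|x_{j+1}-x_*\|\le\exp(-c'2^j)$ for some $c'>0$ and all large $j$. This is geometric decay in $n$.

**8.** To finish Theorem 2, let $\Phi\in\mathcal K$ be analytic near $x_*\in M$. We verify (1) by the standard reduction.

For small $u\in\ker A$, the analytic implicit function theorem gives a point $W_*(u)\in x_*+u+(\ker A)^\perp$, analytic in $u$, with $W_*(0)=x_*$ and $P_*\nabla\Phi(W_*(u))=0$. The function $g=\Phi\circ W_*-\Phi_*$ is analytic and nonnegative. Its zero set $Z$ contains $0$, and $W_*(Z)\subset M$.

Łojasiewicz's inequality [16] states that a real analytic function $g$ of finitely many variables, with zero set $Z\ni0$, satisfies $|g(u)|\ge c\operatorname{dist}(u,Z)^m$ near $0$ for some $c>0$ and some $m$. We may take $m$ to be an integer at least $2$.

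For $y$ near $x_*$ put $u=(I-P_*)(y-x_*)$. Strong convexity along $(\ker A)^\perp$ gives, for some $\mu>0$,

$$\Phi(y)-\Phi_*\ge\tfrac\mu2\|y-W_*(u)\|^2+g(u).$$

Since $W_*$ is Lipschitz near $0$,

$$\operatorname{dist}(y,M)\le\|y-W_*(u)\|+C\operatorname{dist}(u,Z)\le C(\Phi(y)-\Phi_*)^{1/m}.$$

Theorem 2 is proved.

We also check the example (2). It is a continuous polynomial on $H_0^1(\Omega)$, hence analytic. A minimizing sequence is bounded, so a subsequence converges weakly and, by compact embedding, in $L^4$. The limit is a minimizer. The quadratic terms then converge to their value at the limit, so the convergence is strong. By the same embedding, the Hessian is a compact perturbation of an operator with spectrum in $[\alpha,\beta]$. Thus 1° and 2° hold, and $\sigma_{\rm ess}\subset[\alpha,\beta]$.

**9.** We prove Theorem 3.

(a) We may assume $\rho(E)>0$. On polynomials of degree at most $n$, normed by the maximum on $E$, the functional $q\mapsto q(0)$ has norm $1/\Delta_n(E)$. By the Hahn–Banach and Riesz theorems it is represented by a signed measure on $E$ of that total variation. Let $\omega_n$ be the normalized variation of this measure, and put $\omega=\sum_{n\ge1}\omega_n/(n(n+1))$. Then $\omega$ is a probability measure, and

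$$\int q^2\,d\omega\ge\frac{\rho(E)^{2n}}{n(n+1)}\qquad(\deg q\le n,\ q(0)=1).\tag{10}$$

In particular $\omega$ has infinite support. Let $\varphi_1=1,\varphi_2,\dots$ be its orthonormal polynomials, with $\deg\varphi_i=i-1$. In this basis of $L^2(\omega)$, the operator $J$ of multiplication by $\lambda$ is tridiagonal.

Fix $\alpha\in E$. For an orthonormal sequence $v_i$ in $H$, define an isometry $G:L^2(\omega)\to H$ by $G\varphi_i=v_i$, and put

$$A=\alpha I+G(J-\alpha I)G^*,\qquad\Phi(x)=\tfrac12\langle Ax,x\rangle-\langle v_1,x\rangle.$$

The spectrum of $A$ lies in $E$.

Choose $v_n$ recursively, orthogonal to $v_1,\dots,v_{n-1}$, to the points of the first $n$ calls, and to $x(0),\dots,x(n-1)$. This is consistent. Indeed, the point of call $n$ is orthogonal to all $v_i$ with $i\ge n$, so by tridiagonality the answer depends only on $v_1,\dots,v_n$.

Now $G^*x(n)$ is a polynomial $q$ of degree less than $n$, and

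$$\Phi(x(n))-\Phi_*\ge\tfrac12\int\lambda^{-1}(1-\lambda q(\lambda))^2\,d\omega.$$

Together with (10), this proves (a).

(b) Take smooth radial functions $\chi,\psi:H\to[0,1]$ as follows. The function $\chi$ equals $1$ for $\|x\|\le\frac12$ and vanishes for $\|x\|\ge1$. The function $\psi$ equals $1$ only at $0$ and vanishes for $\|x\|\ge\frac18$.

Put $\delta_i=10^{-i}$, $\varepsilon_i=2^{-i^2}$ and $d_i=\varepsilon_1+\dots+\varepsilon_i$, with $d_{-1}=d_0=0$. Fix points $a_{-1},a_0$ at distance $100$, and let $\Phi_0=0$. With unit vectors $v_i$ to be chosen, put for $i\ge1$

$$a_i=a_{i-2}+\tfrac14\delta_{i-2}v_i,\qquad
\Phi_i(x)=\Phi_{i-1}(x)-(d_i-d_{i-2})\,\chi\Big(\frac{x-a_i}{\delta_i}\Big)-\frac{\varepsilon_{i+1}}2\,\psi\Big(\frac{x-a_i}{\delta_i}\Big).$$

The ball $O_i$ of radius $\delta_i$ about $a_i$ lies in the shell $\delta_{i-2}/8<\|x-a_{i-2}\|<\delta_{i-2}/2$. So the odd and the even balls form two nested chains, far apart. By induction, $\Phi_{i-1}=-d_{i-2}$ on $O_i$. It follows that $\Phi_i$ satisfies 1°, with sole minimizer $a_i$ and minimum $-d_i-\varepsilon_{i+1}/2$.

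Choose $v_1$ arbitrarily and put $n_0=0$. Suppose $\Phi_i$ is defined. If the algorithm does not converge to $a_i$ on $\Phi_i$, we are done. Otherwise choose $n_i>n_{i-1}$ with $x(n_i)\in O_i$. Take $v_{i+1}$ orthogonal to $y-a_{i-1}$ for each point $y$ of the first $n_i$ calls. Then $\|y-a_{i+1}\|\ge\delta_{i-1}/4>\delta_{i+1}$, so passing to $\Phi_{i+1}$ leaves these answers unchanged.

Since $\sum_i\varepsilon_{i-1}\delta_i^{-l}<\infty$ for every $l$, the $\Phi_i$ converge uniformly, with all derivatives, to a bounded $C^\infty$ functional $\Phi$. On $\Phi$ the algorithm has $x(n_i)\in O_i$ for all $i$, so it diverges.

Finally, $\inf\Phi\le-\lim d_i$, while outside $O_{i+1}\cup O_{i+2}$ we have $\Phi=\Phi_i\ge-d_{i+1}>-\lim d_i$. For every $i$, a minimizing sequence therefore eventually stays in these two balls. It is thus totally bounded, and 1° holds.

(c) Begin with a smooth coercive $\Phi_0\ge0$ that vanishes on $I_0=[-1,1]$, and put $n_0=0$. Suppose $\Phi_{i-1}$ equals its minimum on an interval $I_{i-1}\subset I_0$. Run the algorithm on $\Phi_{i-1}$ for $n$ calls.

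The points of these calls and $x(n)$ miss some interval $(a-h,a+h)\subset I_{i-1}$ with $h=|I_{i-1}|/(2n+4)$. Choose $n=n_i>n_{i-1}$ so large that $2^{-i}h^i\ge e^{-\sqrt n}$. With $\chi$ as above, put

$$\Phi_i(x)=\Phi_{i-1}(x)-2^{-i}h^i\chi((x-a)/h),\qquad I_i=[a-h/2,\ a+h/2].$$

The limit $\Phi$ of the $\Phi_i$ is coercive and $C^\infty$. The modifications from the $i$-th onwards change neither the first $n_i$ answers nor the value at $x(n_i)$. Hence

$$\Phi(x(n_i))-\Phi_*\ge\min\Phi_{i-1}-\min\Phi_i\ge e^{-\sqrt{n_i}}.$$

Theorem 3 is proved.

## REFERENCES

1. I. M. Glazman, *Relaxation on surfaces with saddle points*, Dokl. Akad. Nauk SSSR (1965).
2. Yu. Nesterov, B. T. Polyak, Math. Program., **108** (2006).
3. R.-A. Dragomir, X. Jiang, B. Sun, N. Boumal, arXiv:2603.15494 (2026).
4. P.-Y. Bouchet, C. Audet, L. Bourdin, arXiv:2401.07097 (2024).
5. J. Bolte, E. Pauwels, arXiv:2001.07999 (2020).
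6. P.-A. Absil, R. Mahony, B. Andrews, SIAM J. Optim., **16** (2005).
7. L. Simon, Ann. of Math., **118** (1983).
8. P. Frankel, G. Garrigos, J. Peypouquet, J. Optim. Theory Appl., **165** (2015).
9. D. Davis, D. Drusvyatskiy, L. Jiang, Math. Program. (2025), doi:10.1007/s10107-025-02290-5.
10. D. Davis, D. Drusvyatskiy, arXiv:2604.13393 (2026).
11. B. Gebken, M. Ulbrich, arXiv:2603.23236 (2026).
12. O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, 1993.
13. I. M. Gelfand, M. L. Tsetlin, Dokl. Akad. Nauk SSSR, **137**, 295 (1961).
14. D. Scieur, A. d'Aspremont, F. Bach, Math. Program., **179** (2020).
15. A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
16. S. Łojasiewicz, Studia Math., **18** (1959).
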